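# The Covering Problem and a Three-Halves Law for Parallelograms

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The adaptive covering algorithms of Bucklew and Sethares fit a sum of $n$ shapes to a target in mean square. This paper determines how small that error can be for convex targets in the plane, when the shapes are rectangles or parallelograms which may overlap and may protrude from the target. For rectangles of arbitrary size and orientation, the least error is of order $1/n$ unless the target is itself a rectangle. For parallelograms, it is of order $1/n$ if the target is not centrally symmetric. It is of order $n^{-3/2}$ if the target is centrally symmetric and has positive curvature on a set of positive length, as a disk does. The lower bounds hold for every arrangement of the shapes, and hence for every algorithm. They follow from an inequality which shows that an accurate covering must contain a parallelogram approximately matching most pairs of boundary directions. An example shows that these rates can be beaten if parallelograms may be subtracted as well as added.**

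## I. Introduction

AN algorithm that fits simple shapes to a region can do no better than the best arrangement of those shapes. This raises a question which comes before any question of convergence:

> Given a target and a budget of $n$ shapes, how small can the covering error be?

Bucklew and Sethares [5] measure the quality of a covering of a target $T$ by shapes $P_1,\dots,P_n$ through the cost

$$J=\int_{\mathbb R^2}\Big(I_T-\sum_{i=1}^n I_{P_i}\Big)^2, \tag{1}$$

where $I_A$ is the indicator of $A$. Up to a constant factor, this is equation (7) of [5] when the samples are uniform on a region containing the target and the shapes. The cost charges for holes, overlaps, and protrusions, but forbids none of them. The algorithms of [5] adapt rectangles, and its authors discuss targets, such as a disk, which these shapes cannot match exactly.

A staircase of $n$ rectangles covers any convex target with cost $O(1/n)$. A natural way to seek an improvement is to give each rectangle an adjustable orientation, and then an adjustable shear. We find what each change can achieve. Call a convex target *curved* if its curvature, which exists almost everywhere on the boundary, is positive on a set of positive length. The least cost has the following order.

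| Convex target | Rotated rectangles | Parallelograms |
|---|---|---|
| Not centrally symmetric | $1/n$ | $1/n$ |
| Centrally symmetric and curved | $1/n$ | $n^{-3/2}$ |
| Centrally symmetric, not curved, not a rectangle | $1/n$ | $o(n^{-3/2})$ |

Thus covering a disk with error $\epsilon$ takes on the order of $\epsilon^{-1}$ rectangles, however they are turned, and on the order of $\epsilon^{-2/3}$ parallelograms.

Later work on learning decision regions [3] and on recursions with discontinuous updates [7], [16] studies convergence of the parameters. Our question concerns the cost that remains at the best parameters. Polygons with $n$ vertices approximate a curved convex body with error of order $n^{-2}$ [14], [15], and wedges improve on squares in the same way in image approximation [9]. These results do not apply to shapes whose opposite sides must be equal and parallel. Nor is it evident that rotation is useless, since tilting reduces the order of the waste in packings of unit squares [10].

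The closest earlier work concerns exact tilings. The invariants of Hadwiger and Glur [11] show that a convex polygon tiled by parallelograms is centrally symmetric. De Bruijn [4], Kannan and Soroker [12], and Kenyon [13] follow chains of parallel edges through a tiling and study where the chains cross. We borrow this idea and make it quantitative. We know of no earlier determination of the rate $n^{-3/2}$, or of the lower bound for rotated rectangles in a disk, even for shapes that do not overlap.

Overlaps are the main technical difficulty. The gaps in a packing can be divided into $O(n)$ simple pieces (see [2] for sharp counts of this kind), whereas overlapping shapes can leave on the order of $n^2$ holes. We avoid counting holes by a maximal function argument, in the spirit of the Lipschitz approximations of [1] and [8]. A related stability theorem, for sets whose projections overlap little, appears in [6].

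Section II constructs good coverings. Section III states the rates and the inequality behind the lower bounds. Section IV applies the inequality and gives the example with subtraction. Section V concludes, and the Appendix proves the inequality.

## II. Candidate Coverings

A *convex body* is a compact convex subset of the plane with nonempty interior. We write $|A|$ for area or length, as appropriate. In the two constructions of this section, the shapes lie inside the target and have disjoint interiors.

The first construction is the staircase. Given a convex body $A$, place the $x$-axis along a diameter. The bounding box then has width $W$ and height $H$ with $WH\le 2|A|$. Cut $A$ into $k$ horizontal slabs of equal height. In each, inscribe the widest rectangle of full height, if there is one. At any height in a slab, the uncovered width is at most the sum of the oscillations of the left and right boundaries over that slab. These oscillations add up to at most $4W$. Hence at most $k$ rectangles leave an uncovered area of at most

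$$4WH/k\le 8|A|/k. \tag{2}$$

We also need an estimate for the cap between an arc of $\partial T$ and its chord. If the arc has length $\ell$ and its tangent turns through an angle $\alpha$, not counting corners at the endpoints, then

$$|\text{cap}|\le \ell^2\alpha. \tag{3}$$

For $\alpha\ge1$, this holds because the cap has diameter at most $\ell$. For $\alpha<1$, every tangent is within angle $\alpha$ of the chord, so the cap fits in an $\ell\times\ell\alpha$ rectangle.

Parameterize $\partial T$ by the sum of arclength and tangent angle, pausing at corners. Dividing the parameter range into $q$ equal parts gives an inscribed polygon $T_q$ whose arcs satisfy

$$\ell\le C/q,\qquad \alpha\le C/q,\qquad\text{so that}\qquad |T\setminus T_q|\le C/q^2. \tag{4}$$

Here and below, $C$ and $c$ are positive constants which may change from line to line. They never depend on the number of shapes or on their arrangement.

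The second construction is for a centrally symmetric $T$, of perimeter $p$. Let $n\ge16$ and $m=\lfloor\sqrt n/2\rfloor$. Mark $2m$ points on $\partial T$, spaced by arclength $h=p/(2m)$. They span a centrally symmetric polygon, which is a Minkowski sum of $m$ segments. Adding the segments one at a time tiles this polygon with at most $m(m-1)/2$ parallelograms.

Let $a_1,\dots,a_{2m}$ be the areas of the remaining caps. Give each nonempty cap a staircase with

$$k_j=\Big\lceil \frac n2\,\frac{\sqrt{a_j}}{\sum_i\sqrt{a_i}}\Big\rceil$$

steps. The number of shapes is at most $n/8+n/2+\sqrt n\le n$.

Let $\kappa_m$ be the function on $\partial T$ equal to $\alpha_j/h$ on the $j$th arc, where $\alpha_j$ is the turning of that arc. By (2) and (3),

$$J\le\frac{16}{n}\Big(\sum_j\sqrt{a_j}\Big)^2\le\frac{16h}{n}\Big(\int_{\partial T}\sqrt{\kappa_m}\Big)^2. \tag{5}$$

Since $\int\kappa_m\le2\pi$, the Cauchy–Schwarz inequality gives $J=O(n^{-3/2})$.

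The functions $\kappa_m$ converge almost everywhere to the curvature. Their square roots are bounded in $L^2$, and hence are uniformly integrable. If $T$ is not curved, the integral in (5) therefore tends to zero, and $J=o(n^{-3/2})$.

This construction spends one parallelogram on each pair of $m$ directions. The next section shows that an expense of this kind cannot be avoided.

## III. Lower Bound Analysis

Let $E_n(T)$ be the infimum of (1) over all collections of at most $n$ parallelograms. Let $E_n^\perp(T)$ be the corresponding infimum for rectangles of arbitrary orientation. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for all large $n$, with constants depending on $T$.

*Theorem 1:* Let $T$ be a convex body.

a) If $T$ is not centrally symmetric, then $E_n(T)\asymp n^{-1}$.

b) If $T$ is centrally symmetric and curved, then $E_n(T)\asymp n^{-3/2}$.

c) If $T$ is centrally symmetric and not curved, then $E_n(T)=o(n^{-3/2})$.

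*Theorem 2:* If the convex body $T$ is not a rectangle, then $E_n^\perp(T)\asymp n^{-1}$.

Section II proved all of the upper bounds. The lower bounds come from a single result, for which we make the following assumptions.

A1) $T$ is a convex body whose boundary contains no horizontal segment. We write
$$T=\{(x,y):0\le y\le H,\ L(y)\le x\le R(y)\},$$
with $L$ convex and $R$ concave.

A2) A collection of at most $n$ parallelograms has cost $J$.

A3) $S\ge1$ and $0<\delta\le1$.

Any convex body satisfies A1 after a rigid motion. Throughout, the *slope* of a line means $dx/dy$, so a horizontal line has infinite slope. Define two measures of mass $H$ on the slope axis by

$$\lambda_L(A)=|\{y:L'(y)\in A\}|,\qquad \lambda_R(A)=|\{y:R'(y)\in A\}|.$$

A parallelogram *serves* the pair $(s,s')$ if it has a side with slope in $(s-\delta,s+\delta)$ and a side with slope in $(s'-\delta,s'+\delta)$. Let $\mathcal U$ be the set of pairs in $[-S,S]^2$ which satisfy $|s-s'|\ge2\delta$ and are served by no parallelogram of the collection. Finally, put

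$$\epsilon=J+n^{-2},\qquad \eta=\sqrt{n\epsilon/\delta}. \tag{6}$$

*Theorem 3:* Under A1–A3, there is a constant $C$, depending only on $T$ and $S$, such that

$$\lambda_L([a,b])\le\lambda_R([a-\delta,b+\delta])+C\eta\quad\text{for all }[a,b]\subset[-S,S], \tag{7}$$

and

$$(\lambda_L\times\lambda_L)(\mathcal U)\le C\eta. \tag{8}$$

The proof is in the Appendix.

The idea is easiest to see in an exact tiling. Start on the left boundary, and repeatedly cross a parallelogram from one side to the opposite side. The slope of the side never changes, so the path ends at a point of the right boundary with the same slope. This explains (7).

Slopes increase with height on the left boundary and decrease with height on the right. Two paths with different slopes must therefore cross, and they do so in a parallelogram which has both slopes. This explains (8). The theorem says that holes and overlaps blur this picture only at slope differences of order $n\epsilon$.

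*Remarks*

1) Theorems 1 and 2 bound the cost at every iteration of any algorithm that uses these shapes. The update rule, the stepsize, and the amount of data play no role. We do not assert that any algorithm of [5] attains the bounds.

2) A centrally symmetric convex polygon with $2k$ sides can be tiled by $k(k-1)/2$ parallelograms. Theorem 1 is therefore unchanged if such polygons are also allowed, with $k$ bounded.

3) Triangles achieve $O(n^{-2})$ for every convex body, by (4). The slower rates come from the symmetry of the shapes.

## IV. Examples and Applications

This section deduces the lower bounds from Theorem 3, in coordinates satisfying A1. It then shows that they depend on the signs in (1).

### A. Targets Without a Center of Symmetry

Suppose that $\lambda_L=\lambda_R$. The nondecreasing functions $L'(y)$ and $R'(H-y)$ then have the same distribution, so they agree almost everywhere. Hence $L(y)+R(H-y)$ is constant, and $T$ is centrally symmetric.

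If $T$ is not centrally symmetric, the two measures therefore differ. Since they have equal mass, some compact interval satisfies $\lambda_L([a,b])>\lambda_R([a,b])$. Fix $S$ with $[a,b]\subset[-S,S]$, and fix $\delta$ so small that

$$\lambda_L([a,b])>\lambda_R([a-\delta,b+\delta]).$$

Then (7) gives $\eta\ge c$, so $J\ge c/n-n^{-2}$. This proves Theorem 1a).

### B. The Disk and Other Curved Symmetric Targets

If $T$ is centrally symmetric and curved, then $L''>0$ on a set of positive measure. For some $S,B\ge1$, the set

$$Y=\{y:|L'(y)|\le S,\ L''(y)\ge1/B\}$$

thus has measure $a>0$. Let $\nu\le\lambda_L$ be the image under $L'$ of Lebesgue measure on $Y$. The integral of the derivative of a nondecreasing function is at most its increment. Consequently, $\nu(I)\le B|I|$ for every interval $I$.

Under $\nu\times\nu$, the pairs with $|s-s'|<2\delta$ have measure at most $4aB\delta$. The pairs served by one parallelogram have measure at most $(4B\delta)^2$. By (8),

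$$a^2\le4aB\delta+16B^2n\delta^2+C\eta.$$

Take $\delta=a/(8B\sqrt n)$. For large $n$, the first two terms on the right sum to at most $a^2/2$. Hence $\eta\ge c$, and

$$J\ge c\,n^{-3/2}-n^{-2}.$$

This proves Theorem 1b) and completes the proof of Theorem 1.

### C. Rotated Rectangles

By Section IV-A, it is enough to consider a centrally symmetric $T$ which is not a rectangle.

The support of $\lambda_L$ has at least two points. Otherwise $L$ and $R$ would both be affine, and A1 would force $T$ to be a segment. If the support consisted of exactly two perpendicular directions, $T$ would be a rectangle. Among any three distinct directions, some two are not perpendicular. The support therefore contains distinct slopes $s_0,s_0'$ with $s_0s_0'\ne-1$.

Fix $S>\max(|s_0|,|s_0'|)+1$. For a sufficiently small fixed $\delta$, every pair in

$$(s_0-\delta,s_0+\delta)\times(s_0'-\delta,s_0'+\delta)$$

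is separated by at least $2\delta$ and can be served by no rectangle. This set has positive $\lambda_L\times\lambda_L$ measure. Thus (8) gives $\eta\ge c$, which proves Theorem 2.

The same argument shows that limited shear does not help. Suppose that all angles of the parallelograms lie in $[\theta,\pi-\theta]$ for a fixed $\theta>0$. If $T$ is centrally symmetric and is not a polygon, then $\lambda_L$ has infinite support. Two of its directions make an angle smaller than $\theta$, and again $J\ge c/n$ for large $n$. The rate $n^{-3/2}$ for a disk therefore requires arbitrarily acute parallelograms.

### D. Signed Coverings

Now allow each term $I_{P_i}$ in (1) to carry a sign $\pm1$.

*Theorem 4:* With at most $n$ signed parallelograms, a triangle can be covered with cost $O(n^{-2})$, and any convex body with cost $O(n^{-2}\log^3n)$.

*Proof:* All identities below hold almost everywhere. Let $\Delta_t=\{x\ge0,\ y\ge0,\ x+y\le t\}$. Let $U_k$ be the union of the triangles $(a,b)+\Delta_1$ over integers $a,b\ge0$ with $a+b\le k-1$. Then

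$$\sum_{j=1}^kI_{\Delta_j}=I_{U_k}+\sum_{j=1}^{k-1}I_{[0,j]\times[0,k-j]}. \tag{9}$$

To check this, consider the unit square with lower left corner $(a,b)$. The left side equals $(k-a-b)_+$ below its antidiagonal and $(k-a-b-1)_+$ above it. The last sum equals $(k-a-b-1)_+$ throughout the square.

Put $t=k(k+1)/2$. The triangle $\Delta_t$ splits into $k-1$ rectangles and translates of $\Delta_1,\dots,\Delta_k$ placed along its hypotenuse. The indicators of a triangle and of its translate differ by at most three signed parallelograms, namely those swept out by the sides. By (9), $I_{\Delta_t}-I_{U_k}$ is thus a signed sum of at most $5k$ parallelograms.

We have $U_k\subset\Delta_t$ and $|U_k|=|\Delta_t|/t$. By affine invariance, any triangle $\Delta$ can be covered by at most $5k$ signed parallelograms with cost at most $2|\Delta|/k^2$, and with the error supported in $\Delta$.

For a convex body, use the nested polygons $T_{2^j}$ of (4), starting from the degenerate polygon $T_2$. Passing from $T_{2^j}$ to $T_{2^{j+1}}$ adds at most $2^j$ triangles, each of area at most $C8^{-j}$ by (3). For $1\le j<q$, cover these triangles with $k=2^{q-j}$.

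Each level uses at most $5\cdot2^q$ shapes and contributes at most $C4^{-q}$ to the cost. The remainder $T\setminus T_{2^q}$ also contributes at most $C4^{-q}$. The errors have disjoint supports, so at most $5q2^q$ shapes give cost at most $Cq4^{-q}$. Take the largest $q$ with $5q2^q\le n$. □

## V. Conclusion

For convex targets under the cost of [5], rotating rectangles does not improve the order of the error unless the target is a rectangle. Shearing them improves on $1/n$ exactly when the target is centrally symmetric. For curved symmetric targets the improvement stops at $n^{-3/2}$, because $n$ parallelograms can serve all the pairs among only about $\sqrt n$ directions.

Several questions remain. We have not found the best constant for the disk, or the corresponding exponents in higher dimensions. Our treatment of overlaps uses the square in (1), and so does not cover the absolute error cost also proposed in [5]. Finally, it would be useful to know whether a simple adaptive rule can efficiently find coverings of order $n^{-3/2}$.

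## Appendix

We begin with a lemma which compares the left and right edges in an approximate tiling.

A *trapezoid* is an open set

$$Z=\{(x,y):a<y<b,\ l(y)<x<r(y)\},$$

where $l$ and $r$ are affine and $l<r$ on $(a,b)$. Its *section* at height $y\in(a,b)$ is the interval $(l(y),r(y))$.

Fix $Q=(-D,D)^2$ and $w,\tau>0$. Let $\mathcal F$ be the class of functions $\Phi(x,s)$ which satisfy $|\Phi|\le1$, $\Phi(\pm D,s)=0$, and

$$|\Phi(x,s)-\Phi(x',s')|\le\frac{|x-x'|+\tau|s-s'|}{w}.$$

*Lemma 1:* Let $Z_1,\dots,Z_N\subset Q$ be trapezoids. Put $M=\sum_iI_{Z_i}$ and $\epsilon_0=\int_Q(M-1)^2$. Define

$$\Lambda(y)=\sup_{\Phi\in\mathcal F}\ \sum_{i:\,a_i<y<b_i}\big[\Phi(r_i(y),r_i')-\Phi(l_i(y),l_i')\big].$$

Then, with an absolute constant $C$,

$$\int\Lambda(y)\,dy\le C\Big(\frac{\epsilon_0}{w}+N\tau\Big). \tag{10}$$

*Proof:* Write $\omega_i=r_i-l_i$. The trapezoid $Z_i$ is the disjoint union of its *rulings*

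$$x=l_i(y)+u\,\omega_i(y),\qquad 0<u<1.$$

In the coordinates $(u,y)$, the area element is $\omega_i(y)\,du\,dy$. Let $v_i(z)$ be the slope of the ruling through $z$.

Call the section of $Z_i$ at height $y$ *regular* if $a_i+2\tau\le y\le b_i-2\tau$. For such a section $|\omega_i'|\le\omega_i(y)/(2\tau)$, and hence

$$|\partial_xv_i|\le\frac1{2\tau},\qquad \frac12\le\frac{\omega_i(y+t)}{\omega_i(y)}\le\frac32\quad(|t|\le\tau). \tag{11}$$

If $k(y)$ is the number of irregular sections at height $y$, then $\int k\le4N\tau$. Set $\epsilon_1=\epsilon_0+16Nw\tau$ and $\gamma=1/20$.

*Step 1: Discarding a small set.* Let $F\subset Q$ consist of the points where $M\ne1$, together with the points within horizontal distance $w$ of an endpoint of an irregular section. Then $|F|\le\epsilon_1$.

Let $F^*$ be the set of midpoints of horizontal intervals in which $F$ has density greater than $\gamma$. The Hardy–Littlewood maximal inequality on each horizontal line gives $|F^*|\le3|F|/\gamma$. Define the integer-valued function

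$$\beta=(M-1)_++I_{F^*}.$$

Since $M(M-1)_+\le2(M-1)^2$ and $MI_{F^*}\le I_{F^*}+(M-1)^2$, we have $\int_Q M\beta\le C\epsilon_1$.

Call $z=(x,y)$ *good* if it lies in exactly one trapezoid $Z_i$, its section there is regular, and

$$\int_{-t}^{t}\beta\big(x+v_i(z)t',\,y+t'\big)\,dt'\le\gamma t\qquad\text{for all }0<t\le\tau. \tag{12}$$

For a good point, write $v(z)=v_i(z)$.

Fix a ruling of $Z_i$, and regard $\beta$ as a function of height along it. If (12) fails at a regular height $y$ for some $t$, then (11) gives

$$\int_{y-t}^{y+t}\beta\,\omega_i\ge\gamma t\,\omega_i(y)/2.$$

On the other hand, the integral of $\omega_i$ over $(y-3t,y+3t)\cap(a_i,b_i)$ is at most $15t\,\omega_i(y)$.

Any compact set of failing heights is covered by the triples of finitely many disjoint intervals $(y-t,y+t)$ of this kind. The integral of $\omega_i$ over the failing regular heights is therefore at most $(30/\gamma)\int\beta\,\omega_i$. Integrating in $u$ and summing over $i$ bounds the total area of failure by $(30/\gamma)\int M\beta$.

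Let $B(y)$ be the length of $F$ at height $y$, plus the sum over the regular sections of the length of their points that are not good. Since also $\int MI_{\{M\ge2\}}\le2\epsilon_0$, we obtain

$$\int B(y)\,dy\le C\epsilon_1. \tag{13}$$

*Step 2: Nearby good points have nearly parallel rulings.* We claim that if $z,z'$ are good points at the same height, at distance $d\le w$, then

$$|v(z)-v(z')|\le d/\tau. \tag{14}$$

Suppose not. The two rulings then meet at a vertical distance $t<\tau$ from $z$, so they belong to different trapezoids $Z_i$ and $Z_j$. Let $\Delta$ be the open triangle with vertices $z$, $z'$, and the meeting point. It has area $dt/2$. Call its slanted sides $e\subset Z_i$ and $e'\subset Z_j$. By (12), the integral of $\beta\,dy$ along each of these sides is at most $\gamma t$.

Call a height *clean* if $\beta=0$ on both $e$ and $e'$ at that height. The other heights have measure at most $2\gamma t$, and account for area at most $2\gamma dt$ in $\Delta$. At a clean height, the point of $e$ is outside $F^*$, so $F$ occupies length at most $2\gamma d$ in $\Delta$. This accounts for a further area of at most $2\gamma dt$.

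Every remaining point $z''$ of $\Delta$ is at a clean height and outside $F$. It lies in exactly one trapezoid $Z_h$. If its section were irregular, that section would extend a distance $w$ on both sides of $z''$, and would meet both $e$ and $e'$. As $i\ne j$, the height would not be clean. The section is therefore regular.

It follows that the ruling through $z''$ remains in $Z_h$ as far as the height of the apex of $\Delta$. It must then meet $e$ or $e'$. If it meets $e$, then $h\ne i$, because distinct rulings of $Z_i$ are disjoint.

Fix $h\ne i$, and consider the remaining points in $Z_h$ whose rulings meet $e$. Suppose that the ruling with parameter $u$ meets $e$ at height $y$, and that its slope differs from that of $e$ by $\sigma\ne0$. Differentiating along $e$ gives

$$\omega_h(y)\,|du|=|\sigma|\,|dy|.$$

The ruling stays in $\Delta$ over a range of heights of length at most $d/|\sigma|$. At regular heights in that range, (11) shows that the width of $Z_h$ is at most $2\omega_h(y)$. The points under consideration thus have area at most

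$$\int\frac{2\omega_h(y)\,d}{|\sigma|}\,|du|\le2d\int_e I_{Z_h}\,dy.$$

The sum over $h\ne i$ is at most $2d\int_e(M-1)\,dy\le2\gamma dt$. The same bound holds for $e'$. Altogether,

$$dt/2=|\Delta|\le8\gamma dt=2dt/5.$$

This contradiction proves (14).

*Step 3: Summing along a horizontal line.* Fix $y\in(-D,D)$ and $\Phi\in\mathcal F$. Let $G$ be the set of $x$ for which $(x,y)$ is good. Define $g(x)=\Phi(x,v(x,y))$ on $G$, and $g(\pm D)=0$.

This function is $(2/w)$-Lipschitz. For points of $G$ at distance at most $w$, use (14). For points farther apart, use $|g|\le1$. For the endpoints, use $\Phi(\pm D,s)=0$. Extend $g$ to $[-D,D]$, keeping the Lipschitz constant and the bound $|g|\le1$.

The union of the irregular sections is disjoint from $G$ and has at most $k(y)$ components. Across each component, $g$ changes by at most 2. The points outside both this union and $G$ have length at most $B(y)$. Since $\int_{-D}^Dg'=0$,

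$$\Big|\int_Gg'\Big|\le2k(y)+2B(y)/w.$$

On a regular section, $g_i(x)=\Phi(x,v_i(x,y))$ is $(2/w)$-Lipschitz by (11). The term of $\Lambda(y)$ belonging to this section is $\int g_i'$. On the good part of the section $g_i=g$, so $g_i'=g'$ almost everywhere there. The regular terms therefore sum to within $2B(y)/w$ of $\int_Gg'$. The irregular terms sum to at most $2k(y)$. Hence

$$\Lambda(y)\le4k(y)+4B(y)/w,$$

and (10) follows from (13). □

We also use the finite form of Kantorovich–Rubinstein duality [17]. For two lists of equally many points in a metric space, the least total distance of a perfect matching equals the largest difference between the sums of a 1-Lipschitz function over the two lists.

*Proof of Theorem 3:* Constants may depend on $T$ and $S$.

*Step 1: Reduction to a polygon.* The left sides of (7) and (8) are bounded by $H$ and $H^2$. We may therefore assume that $\eta\le c_0$ for a small constant $c_0$. By (6), $\delta\ge1/(c_0^2n)$, and in particular $n$ is large.

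Let $K$ be the polygon $T_{n-2}$ of (4), with the top and bottom points of $T$ added as vertices. Writing $m=\sum_iI_{P_i}$, we have

$$\int(m-I_K)^2\le2J+2|T\setminus K|\le C\epsilon. \tag{15}$$

At almost every height, the left boundaries of $K$ and $T$ differ in direction by at most $C/n$. The same holds on the right. If $c_0$ is small, corresponding slopes thus differ by at most $\delta/4$ whenever either lies in $[-S-2,S+2]$.

It is consequently enough to prove (7) and (8) for the slope measures of $K$, with $\delta/2$ and $S+1$ in place of $\delta$ and $S$. We rename these parameters $\delta$ and $S$. This changes $\eta$ by a factor $\sqrt2$, and we may still assume $\eta\le1$.

*Step 2: Matching the edges.* Set

$$w=\sqrt{\epsilon\delta/n},\qquad\tau=w/\delta,\qquad\text{so that}\qquad\epsilon/w=n\tau=\eta.$$

Choose $Q$ so that $K$ and all the $P_i$ lie inside it, at distance greater than $w$ from its boundary. Horizontal cuts divide each $P_i$ into at most three trapezoids, and $Q\setminus K$ into at most $n+2$ trapezoids. For this family, $N\le4n+2$ and $M-1=m-I_K$ almost everywhere on $Q$. Lemma 1 and (15) give $\int\Lambda\le C\eta$.

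Consider a height containing no vertex. The *exits* at this height are the right endpoints of the sections of the $P_i$ and the left endpoint of the section of $K$. The *entries* are the left endpoints for the $P_i$ and the right endpoint for $K$. Points belonging to different polygons are regarded as distinct. There are equally many exits and entries, at most $n+1$ of each.

Each exit or entry has a position $x$ and the slope $s$ of its side. Assign to a pair of them the *price*

$$\rho=\min\Big\{1,\ \frac{|x-x'|}{w}+\frac{|s-s'|}{\delta}\Big\}.$$

This is a metric on the $(x,s)$ plane. A 1-Lipschitz function on the exits and entries can be shifted to take values in $[0,1]$. It can then be set to zero on $x=\pm D$ and extended to a member of $\mathcal F$. By duality, there is a perfect matching of exits to entries with total price at most $\Lambda(y)$.

At each height, choose the first optimal matching in a fixed ordering. The prices are piecewise affine in $y$, so this choice changes only finitely often. We have

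$$\int\sum_{\text{matched pairs}}\rho\;dy\le C\eta. \tag{16}$$

*Step 3: Tracks.* Choose $\xi$ uniformly in $[0,\delta)$. Divide the slope axis into the *bands* $[\xi+j\delta,\xi+(j+1)\delta)$, $j\in\mathbb Z$. Call $P_i$ *flat* if its two slopes lie in one band. If $\sigma_i\in(0,\infty]$ is the absolute difference of its slopes, then

$$\Pr\{P_i\text{ is not flat}\}=\min(1,\sigma_i/\delta). \tag{17}$$

A *track* starts at an exit on the left boundary of $K$ and alternates between two moves.

1) From an exit, it *jumps* horizontally to the matched entry. If that pair has price 1, or its two slopes lie in different bands, the track stops instead and is *lost*. If the jump reaches the right boundary of $K$, the track is *complete*.

2) From an entry of $P_i$, it makes a *passage* to an exit of $P_i$. The passage is horizontal if $P_i$ is flat. Otherwise it follows the translation carrying the entry side to the opposite side.

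All slopes met along a track lie in one band.

Give each side the measure $dy$. Apart from null sets, both moves are injective and measure preserving, and act on heights by piecewise translations. No passage ends at a starting point. Hence no exit is used twice, either by one track or by two. The exits have finite total measure, so almost every track is lost or complete after finitely many moves.

A matched pair of price $\rho$ is forbidden in move 1) with probability at most $\rho$. By (16), the starting heights of the lost tracks have expected measure at most $C\eta$.

The complete tracks give a measure-preserving injection from part of the left boundary into the right boundary. This map changes slopes by less than $\delta$. Choosing $\xi$ for which the lost measure is at most $C\eta$ proves (7).

*Step 4: Crossings.* Form two systems of tracks, using independent offsets $\xi$ and $\xi'$. Extend each complete track by a horizontal ray to the left of its start and a horizontal ray to the right of its end.

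Suppose that the left slopes at heights $y,y'$ form a pair $(s,s')\in\mathcal U$, say with $s<s'$. Suppose also that the $\xi$-track from $y$ and the $\xi'$-track from $y'$ are complete. Convexity gives $y<y'$. Since $s'-s\ge2\delta$, the final slopes are in the same order as $s,s'$. The right boundary is concave, so the final heights are in the opposite order. The extended tracks therefore intersect.

They cannot both make a passage through the same $P_i$, for then $P_i$ would serve $(s,s')$. The intersection is thus of one of three kinds:

a) a passage in $P_i$ meets a passage in $P_j$, with $i\ne j$;

b) a passage meets a jump or a ray;

c) a jump or a ray meets a jump or a ray.

To measure these events, group the possible moves and rays into finitely many *bundles* of parallel segments. Parameterize each bundle by the initial heights of its segments. This parameter is an affine function $u$ on the region swept by the bundle. For a horizontal bundle, $u=y$. For passages entering a side $x=x_0+s_1y$ and moving with slope $s_2$,

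$$u=y+\frac{x-x_0-s_1y}{s_1-s_2}.$$

Only entry slopes with $|s_1|\le S+1$ concern us. For these, $|\nabla u|\le1+(S+2)/\sigma_i$.

Let $A_i(\xi)$ be the sum of $|\nabla u|$ over the relevant passage bundles of $P_i$. There is one horizontal bundle if $P_i$ is flat, and there are at most two bundles otherwise. By (17),

$$\mathbb E A_i\le2+2(S+2)/\delta\le C/\delta. \tag{18}$$

Suppose that two bundles have parameters $u,u'$ and sweep regions $V,V'$. The parameter pairs of intersecting segments lie in the image of $V\cap V'$ under the affine map $(u,u')$. Their measure is therefore at most

$$|\nabla u|\,|\nabla u'|\,|V\cap V'|, \tag{19}$$

and it is zero if both bundles are horizontal. Each used segment belongs to a single track, whose starting height is obtained from the parameter by a piecewise translation. The same bound thus holds for the corresponding pairs $(y,y')$. In particular, kind c) has measure zero.

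By (18), (19), and independence, kind a) has expected measure at most

$$\frac C{\delta^2}\sum_{i\ne j}|P_i\cap P_j|=\frac C{\delta^2}\int m(m-1)\le\frac{C\epsilon}{\delta^2}\le C\eta^4.$$

Here we used (15), the inequality $m(m-1)\le2(m-I_K)^2$, and $n^2\epsilon\ge1$.

For kind b), the rays lie outside the interior of $K$. They contribute at most

$$\frac C\delta\int_{\mathbb R^2\setminus K}m\le\frac{C\epsilon}\delta\le C\eta^2.$$

To treat the jumps, let $f(z)$ count the matched pairs of price less than 1 whose horizontal segment contains $z$. Then $f\le n+1$. Each such segment has length at most $w\rho$, so (16) gives $\int f\le Cw\eta=C\epsilon$. The jumps therefore contribute at most

$$\frac C\delta\int fm\le\frac C\delta\Big(\int f+(n+1)\int(m-1)_+\Big)\le\frac{Cn\epsilon}{\delta}=C\eta^2.$$

Finally, the pairs $(y,y')$ for which one of the tracks is lost have expected measure at most $CH\eta$. The set $\mathcal U$ does not depend on the offsets. Taking expectations gives

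$$(\lambda_L\times\lambda_L)(\mathcal U)\le C(\eta+\eta^2+\eta^4)\le C\eta,$$

which is (8). □
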